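# The worst-case cost of the steady-state approximation in pilot allocation over Markovian fading channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station must decide, slot by slot, which $M$ of $N$ Markovian channels to measure. Larrañaga, Assaad, Destounis and Paschos made this problem tractable by assuming that every measurement is drawn from the steady-state law, and derived an explicit Whittle index policy ($WIP$). We determine how much this approximation can cost on the true channels. We adopt the setting of their numerical study: channels are doubly stochastic with $K$ states, and an unmeasured user earns the probability of its most likely state.

With two classes of users and any $K\ge3$, the worst-case ratio of the optimal throughput to that of $WIP$ is exactly $K$, the same as for a scheduler without pilots. With identical users it lies between $K/4$ and $K/4+4$. Both lower bounds hold in the many users regime, on birth-death channels, and even against round robin. We then consider all policies, with arbitrary memory, that do not distinguish between channel states that are equivalent in the approximation. For identical users, the best worst-case ratio in this class is $\sqrt K$ up to a factor $O(\log^3K)$, and round robin achieves ratio $O(\sqrt K)$.

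## I. Introduction

A multi-antenna base station (BS) serves a user well only if it knows that user's channel. This knowledge comes from pilots, which are usually too few for every user to receive one in every slot. Since channels have memory, an old measurement retains some value, and the BS has to decide which measurements to renew.

For Markovian channels this is a restless bandit problem in the sense of Whittle [2]. With more than two channel states it is hard to analyze, because the outcome of a measurement depends both on the previous outcome and on the time elapsed. Larrañaga et al. [1] remove this dependence by letting every measurement return a fresh sample from the steady-state law. They compute Whittle's index for the resulting model in closed form. For the approximate dynamics, they show that the index policy $WIP$ is asymptotically optimal as the number of users grows (locally, and globally under a recurrence assumption). For the true dynamics, they give an instance-dependent bound on the error in the single-user value, and experiments with up to four users in which the errors are small.

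Two questions remain. The first is what $WIP$ can guarantee on the true channels. The second is whether another policy built on the same approximation could guarantee more.

Earlier worst-case results concern other models or other policies. Liu and Zhao [4] give approximation factors for Whittle's policy on identical two-state channels with an access reward. Weber and Weiss [3] show that Whittle's policy need not be asymptotically optimal. Guha et al. [5] and Ghosh et al. [6] show that it can be arbitrarily poor when actions alter the physical state of an arm, whereas a pilot only observes. Ortner et al. [7] show that index policies are suboptimal for selecting among uncontrolled Markov chains. Closest to our setting, Saurav et al. [8] track one Markov source at a cost per query. They show that a greedy rule can have an unbounded cost ratio, using a chain with absorbing states that the rule never queries. On the positive side, Chen and Liew [9] and Goldsztajn and Avrachenkov [10] obtain asymptotically optimal policies, under suitable conditions, by solving a relaxed problem with the *true* transition law. We know of no earlier result on the worst-case cost of replacing that law by the steady state.

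We answer both questions for doubly stochastic channels and the reward used in [1, Sec. VI]. Our contributions are as follows.

- For two classes of users and every $K\ge3$, we construct systems in which round robin is almost perfect, while $WIP$ earns almost nothing more than a scheduler without pilots. The worst-case ratio is exactly $K$. In particular, the asymptotic optimality in [1] does not extend to the true dynamics.
- For identical users, we prove that $WIP$ is within a factor $K/4+4$ of optimal for all $N$ and $M$, and that the factor cannot be reduced below $K/4$.
- We introduce *profile-based* policies, which see only the future rewards attached to each observed state. They lose nothing in the approximate model. For every $K\ge8$ we construct a system of identical users in which all of them lose a factor $\Omega(\sqrt K/\log^3K)$.
- We prove that, for identical users, round robin is within a factor $(1+\sqrt{2K+1})/2$ of optimal. The exponent $1/2$ is therefore exact for profile-based policies.

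Section II presents the model, and Section III recalls the approximation. Section IV treats $WIP$, and Section V treats profile-based policies. The longer proofs are deferred to the Appendix.

## II. Model Description

There are $N$ users and $M$ pilots, with $1\le M<N$ and $\lambda=M/N$. The channel $X_n(t)\in\{1,\dots,K\}$ of user $n$ is a Markov chain with transition matrix $P_n$. Channels of different users are independent.

**Assumption 1.** Each $P_n$ is irreducible, aperiodic and doubly stochastic. The initial state $X_n(0)$ is uniform and is revealed to the BS.

In each slot $t\ge1$ the BS selects at most $M$ users and observes their current states. Let $\mathcal I_t$ be the $\sigma$-field generated by the random seed of the policy and the observations up to slot $t$. The selection in slot $t$ is $\mathcal I_{t-1}$-measurable.

The *age* $A_n(t)$ is the time since user $n$ was last observed, so it is $0$ if $n$ is selected in slot $t$. The *label* $L_n(t)=X_n(t-A_n(t))$ is the state last observed. We use two facts throughout.

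- **(F1)** Given $\mathcal I_t$, the channel of user $n$ evolves from its last observation as a chain with matrix $P_n$ started at $L_n(t)$. Indeed, nothing that the BS has seen or done since then depends on the moves of this channel.
- **(F2)** For $t\ge d$, at most $Md$ users have $A_n(t)<d$.

### A. Throughput maximization problem

Define
$$r_{n,j}(\tau)=\max_k P_n^\tau(j,k),\qquad \tau\ge0 .$$
We call the sequence $r_{n,j}(\cdot)$ the *profile* of state $j$. By Assumption 1 it starts at $1$, is non-increasing, and converges geometrically to $1/K$.

In slot $t$, user $n$ earns
$$R_n(t)=r_{n,L_n(t)}(A_n(t)).$$
Thus a selected user earns $1$, and any other user earns the probability of its most likely state. This is the reward of [1, Sec. VI] with all peak rates equal to $1$. It satisfies Assumptions A1 and A2 of [1].

The throughput of a policy $\phi$ and the optimal throughput are
$$J^\phi=\liminf_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\mathbb E R_n(t),\qquad J^*=\sup_\phi J^\phi .$$
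Every policy satisfies $1/K\le J^\phi\le1$, and a policy that uses no pilots has $J^\phi=1/K$. Round robin ($RR$) selects the users in a fixed cyclic order, $M$ per slot. Its ages never exceed $1/\lambda$.

### B. Two bounds valid for every policy

Users are *identical* if they share one matrix $P$. In that case we drop the user index and write $\bar r(\tau)=\frac1K\sum_j r_j(\tau)$.

**Lemma 1.** For identical users and every integer $d\ge0$,
$$J^*\le \lambda d+\bar r(d).$$

*Proof.* Let $t\ge d$. If $L_n(t)=j$ and $A_n(t)=a\ge d$, then by (F1)
$$R_n(t)=\max_k\sum_iP^{a-d}(j,i)P^d(i,k)\le\sum_iP^{a-d}(j,i)\,r_i(d)=\mathbb E\big[r_{X_n(t-d)}(d)\mid\mathcal I_t\big].$$
The last expression is non-negative and has mean $\bar r(d)$, because $X_n(t-d)$ is uniform. By (F2), the users of age below $d$ earn at most $Md$ in total. ∎

The next lemma says that the beliefs of a large population cannot overweight any set of states.

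**Lemma 2.** Fix $N'$ users, a slot $t$, a set $B$ of states and a $\sigma$-field $\mathcal G$. Let $Z$ be the sum of $\mathbb P(X_n(t)\in B\mid\mathcal G)$ over these users. For every $x>0$,
$$\mathbb P\Big(\frac Z{N'}\ge\frac{|B|}K+x\Big)\le\frac1{4N'x^2}.$$

*Proof.* The variable $Z$ is a conditional expectation of a binomial variable with parameters $N'$ and $|B|/K$. It has the same mean, and its variance is at most $N'/4$. Chebyshev's inequality gives the result. ∎

## III. The approximation and Whittle's index

A pilot given to a user who was seen in state $j$ exactly $\tau$ slots earlier returns state $k$ with probability $P_n^\tau(j,k)$. The approximation of [1] keeps the rewards and replaces this probability by its steady-state value, here $1/K$.

### A. Whittle's index policy

The *confidence* of user $n$ in slot $t$ is the reward it would earn without a pilot,
$$C_n(t)=r_{n,L_n(t-1)}\big(A_n(t-1)+1\big).$$
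Corollary 1 of [1] lists the pairs $(k,\tau)$, $\tau\ge1$, in decreasing order of reward. Consider a pair with reward $c$, and let the pairs that precede it be those with $\tau\le\Gamma_k$. Its index is
$$1+\frac1K\sum_k\sum_{\tau=1}^{\Gamma_k}r_{n,k}(\tau)-\frac cK\sum_k(\Gamma_k+1).$$
The preceding pairs have reward at least $c$, and all others have reward at most $c$. The index therefore equals
$$W_n(c)=\frac1K\sum_{k=1}^K\sum_{\tau\ge0}\big(r_{n,k}(\tau)-c\big)^+ .\tag{1}$$
This function is finite and strictly decreasing on $[1/K,1]$.

**Definition 1.** In each slot $t$, $WIP$ selects $M$ users with the largest values of $W_n(C_n(t))$.

Our theorems on $WIP$ hold for every tie-breaking rule. For identical users, $WIP$ selects $M$ users of least confidence. Formula (1) is the only result of [1] that we use.

### B. Profile-based policies

In the approximate model, two states with the same profile have the same rewards and the same transitions. This suggests the following class.

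**Definition 2.** A policy is *profile-based* if it depends on the observed states only through their profiles. It may be randomized, may remember the whole history, and may be designed with full knowledge of the matrices $P_n$.

The class contains $WIP$ and the myopic policy (with ties not broken by labels), round robin, and random selection.

**Remark 1.** In the approximate model the restriction costs nothing. There, given its profile, a new label is uniform among the states with that profile and independent of the past. A profile-based policy can generate such labels itself, and so reproduce the throughput of any policy. Hence the class attains the optimal value of the approximate $N$-user problem.

From now on, all throughputs refer to the true dynamics.

## IV. Worst-case loss of Whittle's index policy

The approximation predicts that pilots find all states equally often. In reality, a user found in an unpredictable state is soon selected again, and is then likely to be found in such a state once more. In this section we show that such users can absorb almost all the pilots, and we determine the largest possible loss.

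### A. A channel that absorbs pilots

We use a nearly decomposable chain in the sense of Simon and Ando [11]. Write $K=f+s$ with $1\le s<f$. Split the states into a fast block $F=\{1,\dots,f\}$ and a slow block $S=\{f+1,\dots,K\}$. For $0<\varepsilon\le\gamma\le1/4$, let $P$ be the symmetric tridiagonal stochastic matrix with
$$P(i,i+1)=\begin{cases}1/4,& i<f,\\ \varepsilon,& i=f,\\ \gamma,& i>f.\end{cases}\tag{2}$$
It satisfies Assumption 1. Set
$$\theta=\frac12\Big(\frac1f+\frac1s\Big),\qquad \mu(b)=\max\Big\{\frac{b(F)}f,\frac{b(S)}s\Big\},$$
where $b$ is a probability vector. Note that $1/f<\theta<1/s$.

**Lemma 3.** Let $0<\eta\le\theta-1/f$. There is an integer $h\ge1$, depending only on $f$ and $\eta$, with the following property. For each $\gamma$ there is an integer $H\ge h$ such that, whenever $\varepsilon\le\min\{\gamma,\eta/(8H)\}$:

1. $r_j(\tau)\le\mu(P^\tau(j,\cdot))+\eta/2$ if $\tau\ge H$, and also if $j\in F$ and $\tau\ge h$.
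2. $r_j(\tau)\ge(1-\varepsilon\tau)/s$ for $j\in S$, and $r_j(\tau)\ge(1-\varepsilon\tau)/f$ for $j\in F$.
3. Suppose that $N'\ge2KhM$ users have channel (2). Under any policy and for any $t\ge h$, with probability at least $1-K^4/N'$, more than $M$ of these users have $C_n(t)<\theta$.

Appendix A contains the proof. By item 3, no policy can exhaust the supply of low-confidence users.

### B. Two classes of users

The next theorem concerns two classes of users and a fixed pilot ratio, as in [1, Sec. V].

**Theorem 1.** Let $K\ge3$ and $0<\delta<1$. There are two symmetric tridiagonal matrices and rationals $\alpha,\lambda\in(0,1)$ with the following property. Give the first matrix to $\alpha N$ users and the second to the others, and let $M=\lambda N$. For all large $N$ for which $\alpha N$ and $\lambda N$ are integers,
$$J^{RR}\ge1-\delta,\qquad J^{WIP}\le\frac1K+\delta .$$
Consequently, the supremum of $J^*/J^{WIP}$ over systems with $K$ states satisfying Assumption 1 is exactly $K$.

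*Proof.* Take $f=K-1$, $s=1$ and $\eta=\theta-1/f$, and let $h$ be given by Lemma 3. Choose positive rationals $\alpha\le\delta/2$ and $\lambda\le\alpha/(2Kh)$, and put $\gamma=\lambda\delta/4$. Class 1 has channel (2), with $\varepsilon$ chosen below. Class 2 has the symmetric tridiagonal matrix with $P(i,i+1)=\gamma$ for all $i$. In this proof the subscripts of $r$ and $W$ denote classes.

Under $RR$, a class-2 user always earns at least $1-2\gamma/\lambda=1-\delta/2$. Hence $J^{RR}\ge(1-\delta/2)^2\ge1-\delta$.

Let $G_2=\sum_k\sum_{\tau\ge0}(r_{2,k}(\tau)-1/K)$, which is finite and independent of $\varepsilon$. By (1), every class-2 index is at most $G_2/K$. By item 2 of Lemma 3,
$$W_1(\theta)\ge\frac1K\sum_{\tau\ge0}(1-\theta-\varepsilon\tau)^+\ge\frac{(1-\theta)^2}{2K\varepsilon}.$$
Choose $\varepsilon$ so small that Lemma 3 applies and $W_1(\theta)>G_2/K$.

Now $WIP$ selects a class-2 user only if it also selects every class-1 user of confidence below $\theta$. By item 3, this has probability at most $K^4/(\alpha N)$ in each slot $t\ge h$. From one observation of a class-2 user to the next, its total reward in excess of $1/K$ per slot is at most $G_2$. Therefore
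$$J^{WIP}\le\alpha+\frac1K+\frac{\lambda G_2K^4}{\alpha N},$$
which is at most $1/K+\delta$ for large $N$. The last statement follows because every throughput lies in $[1/K,1]$. ∎

**Remark 2.** The labels seen by $RR$ are uniform in both models, so its throughput is the same in both. In Theorem 1, the approximate model therefore promises an optimal throughput of at least $1-\delta$. The proof also allows $\lambda$ to be arbitrarily small, so the condition $M\ll N$ alone does not make the approximation accurate.

### C. Identical users

When all users have channel (2), the pilots go to users in the fast block. The BS then knows little more than the block in which each user lies.

**Theorem 2.** Let $K\ge3$ and $0<\delta<1$. There are a symmetric tridiagonal matrix and a rational $\lambda\in(0,1)$ such that, for identical users and all large $N$ with $M=\lambda N$ an integer,
$$J^{RR}\ge\frac{\lceil K/2\rceil}K-\delta,\qquad J^{WIP}\le\frac2K+\delta .$$

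We prove this in Appendix B. The next theorem shows that, up to an additive constant in the ratio, no channel is worse. It needs no fluid limit and no recurrence assumption.

**Theorem 3.** For identical users satisfying Assumption 1, and all $N$ and $M$,
$$J^*\le\Big(\frac K4+4\Big)J^{WIP}.$$

The constant $1/4$ arises as follows. Suppose that $WIP$ selects users at average confidence $c$, so that $J^{WIP}\ge c$. No state is returned by more than a fraction $c$ of the pilots, so the pilots are spread over at least $1/c$ states. If $J^{WIP}$ is close to $c$, these states are hard to predict, and Lemma 1 limits $J^*$ to about $1-1/(Kc)$. The ratio $(1-1/(Kc))/c$ has maximum $K/4$, at $c=2/K$. Appendix C makes this precise.

**Corollary 1.** For $K\ge3$, the supremum of $J^*/J^{WIP}$ over systems of identical users satisfying Assumption 1 lies between $\frac12\lceil K/2\rceil$ and $K/4+4$.

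## V. Worst-case loss of profile-based policies

In this section we ask how much can be recovered by changing the policy while keeping the state description of the approximation.

### A. A guarantee for round robin

**Theorem 4.** For identical users satisfying Assumption 1, and all $N$ and $M$,
$$J^{RR}\ge\frac1K+\frac12\Big(J^*-\frac1K\Big)^2,\qquad\text{and}\qquad J^*\le\frac{1+\sqrt{2K+1}}2\,J^{RR}.$$

*Proof.* After the first round, the ages under $RR$ are $\lfloor i/M\rfloor$ for $i=0,\dots,N-1$. The schedule is deterministic, so each label is uniform. By Lemma 1,
$$J^{RR}=\int_0^1\bar r(\lfloor x/\lambda\rfloor)\,dx\ge\int_0^1\max\Big\{J^*-x,\frac1K\Big\}dx=\frac1K+\frac{u^2}2,$$
where $u=J^*-1/K$. Let $\beta=(1+\sqrt{2K+1})/2$, so that $\beta(\beta-1)=K/2$. Then
$$\beta J^{RR}-J^*\ge\frac{\beta u^2}2-u+\frac{\beta-1}K=\frac{(\beta u-1)^2}{2\beta}\ge0. \qquad∎$$

### B. A lower bound for the whole class

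**Theorem 5.** For every $K\ge8$ there are a symmetric matrix with positive entries and a rational $\lambda\in(0,1)$ with the following property. For identical users, $M=\lambda N$ and all large $N$ in an arithmetic progression, every profile-based policy $\phi$ satisfies
$$\frac{J^*}{J^\phi}\ge\frac{\sqrt K}{1400\,(\log_2K)^3}.$$

The channel has about $\sqrt K$ *stable* states, which remain predictable for a long time. The other states lie at various distances from them. A policy that sees this distance can observe each user more often as it approaches the stable states. The profile does not reveal the distance. The construction modifies the hierarchical random walk studied in statistical physics, see Ogielski and Stein [12].

**States.** Choose $m\ge1$ such that $D=2^m$ satisfies $2D^2\le K<8D^2$. There are $D^2$ *main* states $(y,z)\in\{0,1\}^m\times\{1,\dots,D\}$. The other $K-D^2\ge D^2$ states are *spare*. For $0\le\ell\le m$, let
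$$B_\ell=\{(y,z):y_{\ell+1}=\dots=y_m=0\},\qquad |B_\ell|=2^\ell D.$$
The stable states are those in $B_0$, and $B_m$ is the set of all main states.

**Partitions.** We define increasingly coarse partitions $\mathcal P_0,\dots,\mathcal P_m,\mathcal P_\infty$.

- For $0\le k\le m$, the spare states form one cell of $\mathcal P_k$, and the main states are grouped by $(y_{k+1},\dots,y_m)$ into cells of size $2^kD$.
- As the only exception, the cell $B_0$ of $\mathcal P_0$ is split into singletons.
- The partition $\mathcal P_\infty$ has a single cell.

**Transitions.** Put
$$\rho=\frac1{32mD},\qquad\lambda=\frac{m+1}{D^2}.$$
In each slot the channel draws an independent *type* $\xi\in\{0,\dots,m,\infty\}$ with
$$\mathbb P(\xi>k)=\rho2^{-k},\qquad 0\le k\le m.$$
It then moves to a uniform state of its current cell in $\mathcal P_\xi$.

Let $U_k$ be the matrix that averages over the cells of $\mathcal P_k$. Then $P=\mathbb E\,U_\xi$ is symmetric and has positive entries. Since the partitions are nested, $U_kU_l=U_{\max\{k,l\}}$. Let $\Xi_\tau$ be the largest of $\tau$ independent types, with $\Xi_0=0$. Then
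$$P^\tau=\mathbb E\,U_{\Xi_\tau},\qquad\tau\ge1.\tag{3}$$

The next two propositions refer to this channel, with $N$ a multiple of $D^2$ and $M=\lambda N$. They are proved in Appendices D and E.

**Proposition 1.** Every profile-based policy satisfies $J^\phi\le96(m+1)^3/D^2$.

**Proposition 2.** For all large $N$, $J^*\ge1/(17D)$.

*Proof of Theorem 5.* The two propositions give $J^*/J^\phi\ge D/(1632(m+1)^3)$. We have $D>\sqrt{K/8}$ and $\log_2K\ge2m+1\ge\frac32(m+1)$. Finally, $1632\sqrt8\,(2/3)^3<1400$. ∎

**Remark 3.** Theorem 5 identifies the growth rate in $K$; its constants make it informative only for very large $K$. It does not cover policies that distinguish states of equal profile, for example by learning where they lead. That is the information which the approximation discards, and the policy of Proposition 2 uses it.

## VI. Conclusions

We have quantified the cost of the steady-state approximation for doubly stochastic channels with the most-likely-state reward. The worst-case loss of $WIP$ is a factor $K$ with two classes of users and $K/4+O(1)$ with identical users. For identical users, changing the policy reduces the loss to order $\sqrt K$. No profile-based policy improves on this worst-case guarantee of round robin by more than a factor $O(\log^3K)$.

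All our examples have widely separated time scales, so they are consistent with the good performance reported in [1] on randomly generated matrices. The exact power of the logarithm in Theorem 5 remains open.

## Appendix

### A. Proof of Lemma 3

Let $P_0$ be the matrix (2) with $\varepsilon=0$. Its restrictions to $F$ and $S$ are irreducible, aperiodic and doubly stochastic. Choose $h$ such that $P_0^\tau(j,k)\le1/f+\eta/4$ for all $j,k\in F$ and $\tau\ge h$. Choose $H\ge h$ such that $P_0^H(j,k)\le1/s+\eta/4$ for all $j,k\in S$.

*Item 1.* Let $a$ be a probability vector. Suppose either that $\tau=H$, or that $a$ is supported on $F$ and $h\le\tau\le H$. Then $b^0=aP_0^\tau$ satisfies
$$\max_kb^0_k\le\mu(b^0)+\eta/4.$$
Corresponding rows of $P$ and $P_0$ are within total variation distance $\varepsilon$. Hence $b=aP^\tau$ is within distance $\varepsilon H\le\eta/8$ of $b^0$. Both the largest entry and $\mu$ are $1$-Lipschitz for this distance, so
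$$\max_kb_k\le\mu(b)+\eta/2.$$
Taking $a$ to be the point mass at $j$ covers $j\in F$ and $h\le\tau\le H$. For $\tau\ge H$, apply the bound with $H$ steps to $a=P^{\tau-H}(j,\cdot)$.

*Item 2.* The chain stays in its initial block for $\tau$ slots with probability at least $1-\varepsilon\tau$. Some state of that block receives at least an equal share of this probability.

*Item 3.* We first show that
$$\tau\ge h\ \text{ and }\ r_j(\tau)\ge\theta\quad\Longrightarrow\quad P^\tau(j,S)\ge s/f.\tag{4}$$
Let $b=P^\tau(j,\cdot)$. If item 1 applies, then $\mu(b)\ge\theta-\eta/2>1/f$. Since $b(F)/f\le1/f$, this forces $b(S)/s>1/f$. If item 1 does not apply, then $j\in S$ and $\tau<H$. In that case $b(S)\ge1-\eta/8\ge s/f$, because $\eta\le(f-s)/(2fs)$.

Now suppose that at most $M$ of the $N'$ users have $C_n(t)<\theta$. By (F2), at most $(h-1)M$ users have $A_n(t-1)+1<h$. Hence (4) applies to at least $N'-hM\ge N'(1-\frac1{2K})$ users. Summing over the $N'$ users,
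$$\frac1{N'}\sum_n\mathbb P(X_n(t)\in S\mid\mathcal I_{t-1})-\frac sK\ \ge\ \Big(1-\frac1{2K}\Big)\frac sf-\frac sK=\frac{s(s-\frac12)}{fK}\ \ge\ \frac1{2K^2}.$$
By Lemma 2, this has probability at most $K^4/N'$. ∎

### B. Proof of Theorem 2

Use channel (2) with $s=\lceil K/2\rceil-1$ and $f=K-s$. Let $\eta=\min\{\delta/2,\theta-1/f\}$, and let $h$ be given by Lemma 3. Choose a positive rational $\lambda\le\min\{1/(2Kh),\delta/(4h)\}$, put $\gamma=\lambda\delta/4$, and let $H$ be given by Lemma 3. We choose $\varepsilon$ last, within the range allowed by that lemma.

*Round robin.* For $j\in S$ we have $r_j(\tau)\ge1-2\gamma\tau$. For $j\in F$, item 2 gives $r_j(\tau)\ge(1-2\gamma\tau)/f$. Hence $\bar r(\tau)\ge(1-2\gamma\tau)(s+1)/K$. Under $RR$ the labels are uniform and the ages are at most $1/\lambda$, so $J^{RR}\ge(s+1)/K-\delta$.

*The index policy.* By the *rate* of a family of pilots we mean the upper limit of their expected number per user and per slot. Every pilot that observes a state of $S$ belongs to one of three families.

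- The selected user has $C_n(t)\ge\theta$. Then every user of confidence below $\theta$ is selected in the same slot. By item 3, these pilots have rate at most $\lambda K^4/N$.
- The user has $C_n(t)<\theta$ and its previous label is in $S$. By item 2, more than $(1-s\theta)/\varepsilon$ slots have passed since its previous observation. These pilots have rate at most $\varepsilon/(1-s\theta)$.
- The previous label is in $F$. Then the channel has crossed from $F$ to $S$ since the previous observation. These pilots have rate at most $\varepsilon$.

Let $\sigma$ be the sum of these three bounds. In the long run, the expected fraction of users with label in $S$ and age below $H$ is at most $H\sigma$. By (F2), the fraction with age below $h$ is at most $\lambda h$. For every other user, item 1 and (F1) give
$$R_n(t)\le\frac{\mathbb P(X_n(t)\in F\mid\mathcal I_t)}f+\frac{\mathbb P(X_n(t)\in S\mid\mathcal I_t)}s+\frac\eta2 .$$
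The right-hand side is non-negative and has mean $2/K+\eta/2$. Therefore
$$J^{WIP}\le\frac2K+\frac\eta2+\lambda h+H\Big(\frac{\lambda K^4}N+\frac\varepsilon{1-s\theta}+\varepsilon\Big).$$
We have $\eta/2+\lambda h\le\delta/2$, and $H$ does not depend on $\varepsilon$ or $N$. The last term is at most $\delta/2$ once $\varepsilon$ is small and $N$ is large. ∎

### C. Proof of Theorem 3

Let $c(t)$ be the mean confidence of the $M$ users that $WIP$ selects in slot $t$. These users have the least confidence, and they earn $1$. Hence
$$R_n(t)\ge c(t)\quad\text{for all }n.\tag{5}$$

Take a sequence of horizons $T$ along which the average reward converges to $J^{WIP}$. Passing to a subsequence, assume that $\frac1T\sum_{t=1}^T\mathbb Ec(t)$ converges to some $c\ge1/K$. Assume also that the expected fraction of pilots that observe state $j$ converges to some $\nu_j$, so that $\sum_j\nu_j=1$. Put $\Delta=J^{WIP}-c$.

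*Step 1: two direct bounds.* Since $\mathbb P(X_n(t)=j\mid\mathcal I_{t-1})\le C_n(t)$, and by (5),
$$\nu_j\le c\quad\text{for all }j,\qquad\qquad\Delta\ge\lambda(1-c).\tag{6}$$
If $c>1/2$, then $J^*\le1\le2J^{WIP}$ and we are done. We may thus assume that $c\le1/2$, which gives $\lambda\le2\Delta$.

*Step 2: the observed states are hard to predict.* We claim that for every integer $d\ge1$,
$$\sum_j\nu_jr_j(d)\le2c+\frac\Delta{\lambda d}.\tag{7}$$
Consider a pilot given to user $n$ in a slot $t\le T-d$, and let $j$ be the state it observes. We bound the sum of $r_j(d)$ over these pilots by distinguishing two cases.

Suppose first that $n$ is next selected in slot $t+u$ with $u<d$. Then $r_j(d)\le r_j(u)=C_n(t+u)$. Each pilot is the successor of at most one pilot, so this case contributes at most $M\sum_{t=1}^Tc(t)$.

Otherwise $R_n(t+u)=r_j(u)\ge r_j(d)$ for $0\le u<d$, and hence
$$r_j(d)\le\frac1d\sum_{u=0}^{d-1}\big(R_n(t+u)-c(t+u)\big)+\frac1d\sum_{u=0}^{d-1}c(t+u).$$
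For a given user, the windows $\{t,\dots,t+d-1\}$ arising in this case are disjoint. The terms of the first sum are non-negative by (5). At most $M$ windows start in each slot. This case therefore contributes at most
$$\frac1d\sum_{t=1}^T\sum_{n=1}^N\big(R_n(t)-c(t)\big)+M\sum_{t=1}^Tc(t).$$
Adding the two cases, taking expectations, dividing by $MT$ and passing to the limit gives (7).

*Step 3: the optimum.* By (6) and (7),
$$K\big(1-\bar r(d)\big)=\sum_j\big(1-r_j(d)\big)\ge\frac1c\sum_j\nu_j\big(1-r_j(d)\big)\ge\frac1c-2-\frac\Delta{c\lambda d}.$$
Lemma 1 then yields
$$J^*\le\lambda d+1+\frac2K-\frac1{Kc}+\frac\Delta{Kc\lambda d}.$$
Let $a=K/4+2$ and $d=\lceil1/(aKc\lambda)\rceil$. The last term is at most $a\Delta$. Also $\lambda d\le1/(aKc)+\lambda\le1/(aKc)+2\Delta$. Hence
$$J^*\le(a+2)\Delta+1+\frac2K-\frac{1-1/a}{Kc}.\tag{8}$$
By the inequality of arithmetic and geometric means,
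$$(a+2)c+\frac{1-1/a}{Kc}\ge\sqrt{\frac{(K+16)(K+4)}{K(K+8)}}\ge1+\frac2K .$$
The last step is equivalent to $K^3+20K^2+64K\ge K^3+12K^2+36K+32$, which holds for $K\ge1$. Substituting in (8) gives $J^*\le(a+2)(\Delta+c)=(K/4+4)J^{WIP}$. ∎

### D. Proof of Proposition 1

*Step 1: the profiles.* Row $j$ of every $U_k$ attains its maximum on the diagonal. By (3), for $\tau\ge1$, $r_j(\tau)$ is the expected reciprocal of the size of the cell of $j$ in $\mathcal P_{\Xi_\tau}$. In particular, all states of $B_m\setminus B_0$ have the same profile.

Let $g(\tau)=\mathbb E\,2^{-\Xi_\tau}$, where $2^{-\infty}=0$. The cell sizes give, for all $j$ and $\tau\ge0$,
$$r_j(\tau)\le\mathbf 1_{\{\tau=0\}}+\frac1{D^2}+\frac{g(\tau)}D+\mathbf 1_{\{j\in B_0\}}(1-\rho)^\tau .\tag{9}$$
Moreover,
$$G:=\sum_{\tau\ge0}g(\tau)\le\sum_{k=0}^m2^{-k}\sum_{\tau\ge0}(1-\rho2^{-k})^\tau=\frac{m+1}\rho .\tag{10}$$
There are at most $\lambda$ pilots per user and per slot. The first three terms of (9) therefore contribute at most $\lambda+D^{-2}+\lambda G/D$ to the throughput of any policy. It remains to bound the fourth term.

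*Step 2: stable states are found at rate $O(1/D)$ per pilot.* Fix a user $n$ and a horizon $T$. An *epoch* of this user starts at slot $0$ or at a slot entered by a move of type $\infty$, and lasts until the next epoch starts. A *hit* is an observation of a state in $B_0$. Let $V$ be the number of epochs with a hit by slot $T$. Let $O$ be the number of observations of user $n$ by slot $T$, including the one in slot $0$. We claim that
$$\mathbb EV\le\frac2D\,\mathbb EO.\tag{11}$$

Fix the ordinal number of an epoch. Condition on the following information:

- the seed of the policy and the paths of all other users;
- the starting times of all epochs of user $n$;
- the path of user $n$ before this epoch;
- whether this epoch starts in a main state or in a spare state.

In the spare case the user stays among the spare states, and there is no hit. In the main case the state is uniform on $B_m$ at the start of the epoch, and moves of finite type preserve this law. In each fixed slot of the epoch, the state thus lies in $B_0$ with conditional probability $1/D$.

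Until the first hit, every observation of user $n$ in this epoch returns the same profile. Let $t_1<\dots<t_q\le T$ be the slots of the epoch in which the user would be observed if there were no hit. Since the policy is profile-based, these slots are determined by the conditioning.

Put $q'=\min\{q,D\}$. By the union bound, a hit occurs by slot $T$ with probability at most $q'/D$. For the same reason, the observation at $t_i$ takes place with probability at least $1-(i-1)/D$. The expected number of observations in the epoch by slot $T$ is therefore at least
$$\sum_{i=1}^{q'}\Big(1-\frac{i-1}D\Big)\ge\frac{q'}2 .$$
Removing the conditioning and summing over the epochs proves (11).

*Step 3: the value of a hit.* Let $\mathcal E(t)$ be the event that $X_n(t)\in B_0$ and that the current epoch has had a hit by slot $t$. As in (F1), given $\mathcal I_t$, the types drawn since the last observation have their original law. If the label is in $B_0$ and all these types are $0$, then $\mathcal E(t)$ occurs. Hence
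$$\mathbb E\big[\mathbf 1_{\{L_n(t)\in B_0\}}(1-\rho)^{A_n(t)}\big]\le\mathbb P(\mathcal E(t)).$$
Starting from $B_0$, the probability of being in $B_0$ after $\tau$ slots without a move of type $\infty$ is $g(\tau)$. The strong Markov property at the first hit of each epoch gives
$$\sum_{t\le T}\mathbb P(\mathcal E(t))\le G\,\mathbb EV\le\frac{2G}D\,\mathbb EO.$$
The users receive at most $MT+N$ observations in total. The fourth term of (9) therefore contributes at most $2\lambda G/D$ to the throughput.

By (10), $G/D\le32m(m+1)$. We conclude that
$$J^\phi\le\lambda+\frac1{D^2}+\frac{3\lambda G}D\le\frac{m+2+96m(m+1)^2}{D^2}\le\frac{96(m+1)^3}{D^2}.\qquad∎$$

### E. Proof of Proposition 2

*The policy.* The *level* of a main state is the least $\ell$ such that the state lies in $B_\ell$. Spare states have level $m$. Let $M'=N/D^2$, so that $M=(m+1)M'$.

The BS keeps first-in first-out queues $Q_0,\dots,Q_m$. Queue $Q_\ell$ has capacity $2^\ell DM'=2^\ell N/D$, so $Q_m$ can hold all users. In each slot, the BS removes and observes the first $M'$ users of every queue, or all of them if there are fewer. One by one, these users then join the queue of the level just observed. A user who finds that queue full joins $Q_m$ instead, and is called *displaced* until its next observation. In slot $0$ all users are placed by the same rule.

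This policy uses at most $M$ pilots per slot. At the end of any slot, every user in $Q_\ell$ has age less than $2^\ell D$.

*Step 1: displacement is rare.* Let $\ell<m$. A user in $Q_\ell$ has its label in $B_\ell$, and only a move of type greater than $\ell$ can leave $B_\ell$. For such a user,
$$\mathbb P(X_n(t)\in B_\ell\mid\mathcal I_t)\ge1-2^\ell D\cdot\rho2^{-\ell}\ge\frac{31}{32}.$$
Also $|B_\ell|/K\le2^\ell/(2D)$. If $Q_\ell$ is full at the end of slot $t$, then
$$\frac1N\sum_n\mathbb P(X_n(t)\in B_\ell\mid\mathcal I_t)-\frac{|B_\ell|}K\ge\Big(\frac{31}{32}-\frac12\Big)\frac{2^\ell}D\ge\frac1{4D}.$$
By Lemma 2 this has probability at most $4D^2/N$. Thus a displacement occurs in a given slot with probability at most $4mD^2/N$. A displaced user is observed again within $D^2$ slots. The expected fraction of displaced users is therefore at most $4mD^4/N$ in every slot.

*Step 2: a constant fraction of the users in stable states are in $Q_0$.* Consider a non-displaced user in $Q_\ell$ with $\ell\ge1$. Its label is outside $B_{\ell-1}$. The cell of this label in $\mathcal P_k$ meets $B_0$ only if $k\ge\ell$, and then at most a fraction $2^{-\ell}$ of the cell lies in $B_0$. For $\tau<2^\ell D$,
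$$\mathbb P(\Xi_\tau\ge\ell)\le\tau\rho2^{1-\ell}\le2\rho D.$$
By (3) and (F1), this user has $\mathbb P(X_n(t)\in B_0\mid\mathcal I_t)\le2\rho D\,2^{-\ell}$. Since $|Q_\ell|\le2^\ell N/D$, these probabilities sum to at most $2\rho N$ over the non-displaced users of $Q_\ell$.

We now add the contributions of $Q_0$, of the queues $Q_1,\dots,Q_m$, and of the displaced users. Taking expectations,
$$\frac1{8D}<\frac DK=\frac1N\sum_n\mathbb P(X_n(t)\in B_0)\le\frac{\mathbb E|Q_0|}N+2m\rho+\frac{4mD^4}N .$$
Since $2m\rho=1/(16D)$, we obtain $\mathbb E|Q_0|/N\ge1/(16D)-4mD^4/N$ in every slot.

*Step 3: the throughput.* A user in $Q_0$ has its label in $B_0$ and age less than $D$. It earns at least $(1-\rho)^D\ge31/32$. Hence
$$J^*\ge\frac{31}{32}\Big(\frac1{16D}-\frac{4mD^4}N\Big),$$
which is at least $1/(17D)$ for large $N$. ∎
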